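# A SHORT PROOF OF THE VECTOR SMALL-GAIN THEOREM OF KARAFYLLIS AND JIANG

Claude

*Autonomous unpublished manuscript*

**Abstract**
A short, self-contained proof is given for the vector small-gain theorem of Karafyllis and Jiang. The theorem concerns time-varying control systems with the weak semigroup property whose vector Lyapunov function obeys trajectory estimates with a continuous, MAX-preserving and globally asymptotically stable gain map. The proof follows only the part of the vector Lyapunov function that exceeds the asserted input gain. This part satisfies an inequality without inputs, and two limits show that it vanishes. Under the original hypotheses, the argument also gives an explicit weight for the initial time and removes one of the three terms of the original gain. When the external gain in the hypotheses is unbounded, a second term is removed, and an example shows that the remaining gain cannot be lowered in general.

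## 1. Introduction

Small-gain arguments are among the basic means of deducing the stability of a feedback system from estimates on its parts. Their nonlinear form for input-to-state stability (ISS) and input-to-output stability (IOS) goes back to Jiang, Teel and Praly [4]. Ingalls and Sontag [3] isolated an abstract scalar version, and Dashkovskiy, Rüffer and Wirth [2] treated networks of ordinary differential equations. Karafyllis and Jiang, building on their work [5], proved a vector theorem with an explicit gain [6, Theorem 3.1]. It requires only a weak semigroup property, and therefore applies to time-varying, time-delay and sampled-data systems alike.

The proof in [6] has three layers. First, the gain map $\Gamma$ is represented by scalar gains and its cycles are analyzed. Next, an induction of the type used in [3] constructs times after which the trajectory is controlled by successive iterates of $\Gamma$. Finally, two lemmas from [5] turn these bounds into a $KL$ estimate, one for the uniform case and one for the non-uniform case. An induction over time instants is also used in the recent small-gain theorem for safety [12]. For ISS of time-invariant networks, Mironchenko [8] passes instead to the limit in a supremum over trajectories (see also [9]). That argument sorts the inputs into dyadic ranges of magnitude and concludes with a characterization of ISS.

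This paper proves the full theorem of [6] by one elementary device. Given the asserted gain $G$, we replace by zero each component of the vector Lyapunov function that lies below the corresponding component of $G$, and call the result the *excess*. Where the excess is non-zero, the input is controlled by the initial data, so it drops out of the estimates. The limiting excess $E_\infty$ then satisfies $E_\infty\le\Gamma(E_\infty)$ and must be zero. The same truncation proves the facts about $\Gamma$ that we need. There are no cycle conditions, no recursively defined times and no appeal to a characterization of ISS or IOS. The uniform and non-uniform cases are proved together.

Several ingredients are borrowed. The truncation is the residual of the maximum, familiar from max-plus algebra [1, Chapter 4]. The conclusions of Lemma 2.1 are known [6, 10], and are reproved here by counting components. The limit of a supremum over trajectories appears in [8], as does a separation of large and small inputs, which in [8, Lemma 3.7] enlarges the gain. Obtaining a $KL$ bound from stability and uniform attractivity is classical [7], as is the separation of variables in such bounds [11]. Our contribution is the argument by the excess, together with the smaller gain and the explicit weight that it yields.

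Section 2 contains the lemma on the gain map. Section 3 recalls the framework and states the theorem. An example is given in Section 4 and conclusions in Section 5. The theorem is proved in the Appendix.

**Notations** The following conventions are used.

- $\Re_+=[0,+\infty)$ and $\mathbf 1=(1,\dots,1)'\in\Re^n$. The Euclidean norm is $|\cdot|$. Inequalities and suprema of vectors are componentwise, and $x\vee y=MAX\{x,y\}$ is the componentwise maximum. The supremum of the empty set is $0$.
- $K^+$ is the class of positive continuous functions on $\Re_+$. $N_n$ is the class of continuous non-decreasing functions $\Re_+^n\to\Re_+$ that vanish at $0$. $K$ consists of the strictly increasing members of $N_1$, and $K_\infty$ of the unbounded members of $K$.
- $KL$ is the class of continuous $\sigma:\Re_+\times\Re_+\to\Re_+$ that are of class $K$ in the first argument and non-increasing, with limit $0$, in the second.
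- $[V]_{[t_0,t]}=\sup_{t_0\le\tau\le t}V(\tau)$ and $\|u\|_{[t_0,t]}=\sup_{t_0\le\tau\le t}\|u(\tau)\|_{\mathcal U}$. The $k$-th iterate of $\Gamma$ is $\Gamma^{(k)}$.

## 2. A Lemma on Monotone Discrete-Time Systems

A map $\Gamma:\Re^n_+\to\Re^n_+$ is **MAX-preserving** if $\Gamma(x\vee y)=\Gamma(x)\vee\Gamma(y)$ for all $x,y$. Such a map is non-decreasing. Suppose that $\Gamma(0)=0$. The origin is globally asymptotically stable (GAS) for

$$x_{k+1}=\Gamma(x_k),\qquad x_k\in\Re^n_+ \tag{2.1}$$

if it is Lyapunov stable and $\Gamma^{(k)}(x)\to0$ for every $x$. As in [6], put

$$Q(x):=x\vee\Gamma(x)\vee\dots\vee\Gamma^{(n-1)}(x).$$

For $x,z\in\Re^n_+$, the **excess** $x\ominus z$ is the vector whose $i$-th component is $x_i$ if $x_i>z_i$, and $0$ otherwise. Checking each component, we find that for all $y\in\Re^n_+$

$$x\ominus z\le y\quad\Longleftrightarrow\quad x\le y\vee z. \tag{2.2}$$

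In particular, $x\le(x\ominus z)\vee z$.

**Lemma 2.1:** *Let $\Gamma$ be MAX-preserving with $\Gamma(0)=0$, and let the origin be GAS for (2.1). Then for all $x,w\in\Re^n_+$:*

**(a)** *$x\le\Gamma(x)$ implies $x=0$;*

**(b)** *$x\le w\vee\Gamma(x)$ implies $x\le Q(w)$;*

**(c)** *$\Gamma(Q(w))\le Q(w)$.*

**Proof:** (a) By monotonicity, $x\le\Gamma^{(k)}(x)\to0$.

(b) Let $z_0=0$ and $z_{k+1}=w\vee\Gamma(z_k)$. This sequence is non-decreasing and $z_n=Q(w)$. Put $y_k=x\ominus z_k$. Since $x\le y_k\vee z_k$, we have

$$x\le w\vee\Gamma(y_k)\vee\Gamma(z_k)=\Gamma(y_k)\vee z_{k+1},$$

so $y_{k+1}\le\Gamma(y_k)$ by (2.2). The vector $y_{k+1}$ is obtained from $y_k$ by setting some components to zero, and (a) rules out $y_{k+1}=y_k\ne0$. Thus a non-zero component is lost at every step until none remains. Hence $y_n=0$, that is, $x\le Q(w)$.

(c) We have $z_{n+1}=w\vee\Gamma(z_n)\le w\vee\Gamma(z_{n+1})$. By (b), $\Gamma(Q(w))\le z_{n+1}\le Q(w)$. ◁

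## 3. The Vector Small-Gain Theorem

### 3.A. The System-Theoretic Framework

We consider control systems $\Sigma=(\mathcal X,\mathcal Y,M_U,M_D,\phi,\pi,H)$ in the sense of [5, 6], and list the properties that are needed.

The state space $\mathcal X$ and the output space $\mathcal Y$ are normed linear spaces. The inputs $u\in M_U$ are locally bounded functions from $\Re_+$ to a subset $U\ni0$ of a normed linear space $\mathcal U$. The set of disturbances is $M_D$, and $H:\Re_+\times\mathcal X\times U\to\mathcal Y$ is the output map. Each quadruple $(t_0,x_0,u,d)\in\Re_+\times\mathcal X\times M_U\times M_D$ determines a *trajectory* $x(t)=\phi(t,t_0,x_0,u,d)$ with $x(t_0)=x_0$, and a set of *sampling times* $\pi(t_0,x_0,u,d)\subseteq[t_0,+\infty)$.

**Weak semigroup property:** *There is $r>0$, common to all trajectories, such that every interval $[t,t+r]$ on which a trajectory is defined contains one of its sampling times. If $t_1$ is a sampling time, then $x(t)=\phi(t,t_1,x(t_1),u,d)$ for all $t\ge t_1$ at which $x(t)$ is defined.*

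**BIC and RFC:** *$\Sigma$ has the Boundedness-Implies-Continuation (BIC) property if every trajectory is defined on a maximal interval $[t_0,t_{\max})$ and is unbounded whenever $t_{\max}<+\infty$. It is robustly forward complete (RFC) if, in addition, $t_{\max}=+\infty$ always and $\|x(t)\|_{\mathcal X}$ is bounded, uniformly in $d$, whenever $t_0$, $t$, $\|x_0\|_{\mathcal X}$ and $\sup_\tau\|u(\tau)\|_{\mathcal U}$ are bounded.*

**Robust equilibrium point:** *The origin is a robust equilibrium point if $H(t,0,0)=0$, zero initial state and zero input give the zero trajectory, and the following holds. For all $\varepsilon,T>0$ there is $\delta>0$ such that every trajectory with $t_0\le T$ and $\|x_0\|_{\mathcal X}+\sup_\tau\|u(\tau)\|_{\mathcal U}<\delta$ exists on $[t_0,t_0+T]$ and has norm less than $\varepsilon$ there.*

**IOS and UIOS:** *An RFC system with a robust equilibrium point at the origin has the IOS property with gain $\gamma\in N_1$ if there are $\hat\sigma\in KL$ and $\hat\beta\in K^+$ such that, along all trajectories,*

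$$\|H(t,x(t),u(t))\|_{\mathcal Y}\le\hat\sigma\big(\hat\beta(t_0)\|x_0\|_{\mathcal X},t-t_0\big)+\gamma\big(\|u\|_{[t_0,t]}\big).$$

*It has the uniform IOS (UIOS) property if one can take $\hat\beta\equiv1$.*

### 3.B. Statement of the Theorem

Let $V:\Re_+\times\mathcal X\times U\to\Re^n_+$ and $L:\Re_+\times\mathcal X\to\Re_+$ satisfy $V(t,0,0)=0$ and $L(t,0)=0$. Along a trajectory, write $V(t)=V(t,x(t),u(t))$ and $L(t)=L(t,x(t))$. Let $\Gamma:\Re^n_+\to\Re^n_+$ be continuous and MAX-preserving, with $\Gamma(0)=0$. The hypotheses are those of [6].

**(H1)** There are $\sigma\in KL$, $\nu,c\in K^+$, $\zeta,a,p^u\in N_1$ and $p\in N_n$ such that, along every trajectory, $V(t)$ and $L(t)$ are locally bounded on $[t_0,t_{\max})$ and satisfy there

$$V(t)\le\mathbf 1\sigma(L(t_0),t-t_0)\vee\Gamma\big([V]_{[t_0,t]}\big)\vee\mathbf 1\zeta\big(\|u\|_{[t_0,t]}\big), \tag{3.1}$$

$$L(t)\le\max\Big\{\nu(t-t_0),\,c(t_0),\,a(\|x_0\|_{\mathcal X}),\,p\big([V]_{[t_0,t]}\big),\,p^u\big(\|u\|_{[t_0,t]}\big)\Big\}. \tag{3.2}$$

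**(H2)** The origin is GAS for (2.1).

**(H3)** There are $b\in N_1$, $g\in N_n$ and $\mu,\beta,\kappa\in K^+$ such that, for all $(t,x,u)$,

$$\mu(t)\|x\|_{\mathcal X}\le b\big(L(t,x)+g(V(t,x,u))+\kappa(t)\big),\qquad L(t,x)\le b\big(\beta(t)\|x\|_{\mathcal X}\big). \tag{3.3}$$

**Theorem 3.1:** *Let $\Sigma$ have the BIC property and a robust equilibrium point at the origin, and let $V$, $L$, $\Gamma$ be as above and satisfy (H1-3). Define*

$$\eta(s):=\max\{\zeta(s),\sigma(p^u(s),0)\},\qquad G(s):=Q(\mathbf 1\eta(s)),\qquad\tilde\beta:=(1+\beta)(1+c).$$

*Then $\Sigma$ is RFC, and there is $\tilde\sigma\in KL$ such that, for every trajectory and all $t\ge t_0$,*

$$V(t)\le\mathbf 1\tilde\sigma\big(\tilde\beta(t_0)\|x_0\|_{\mathcal X},t-t_0\big)\vee G\big(\|u\|_{[t_0,t]}\big). \tag{3.4}$$

*Suppose in addition that*

**(H4)** *there is $q\in N_n$ with $\|H(t,x,u)\|_{\mathcal Y}\le q(V(t,x,u))$ for all $(t,x,u)$.*

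*Then $\Sigma$ has the IOS property with gain $\gamma(s):=q(\mathbf 1\max_iG_i(s))$. If $\beta$ and $c$ are bounded, it has the UIOS property with the same gain.*

*Finally, if $\zeta$ is unbounded, all these statements also hold with $\eta:=\zeta$.*

**Remark 3.2:** The gain in [6, Theorem 3.1] is

$$Q\big(\mathbf 1\sigma(p^u(s),0)\big)\vee Q\big(\mathbf 1\sigma(p(Q(\mathbf 1\zeta(s))),0)\big)\vee Q\big(\mathbf 1\zeta(s)\big). \tag{3.5}$$

Our $G$ is (3.5) without its middle term, and our $\tilde\beta$ is bounded whenever $\beta$ and $c$ are. The conclusions above remain true when the gain is enlarged, so they contain every assertion of the original theorem. The difference between the gains can be substantial. For $n=1$, $\zeta(s)=s$, $\sigma(s,0)=s$ and $p(s)=p^u(s)=s^2$, formula (3.5) gives $\max\{s,s^2\}$, whereas the last statement of Theorem 3.1 gives $s$.

## 4. An Example

**Example 4.1:** Fix a continuous MAX-preserving $\Gamma$ satisfying $\Gamma(0)=0$ and (H2), and fix $\zeta\in N_1$. Consider $\dot x=-x$ on $\Re$, with scalar inputs $u$ and with

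$$L(t,x)=|x|,\qquad V(t,x,u)=Q(\mathbf 1\zeta(|u|)).$$

Since $Q(w)\le w\vee\Gamma(Q(w))$, inequality (3.1) holds for any $\sigma\in KL$. Inequalities (3.2) and (3.3) hold with $a(s)=b(s)=s$, $\nu=c=\mu=\beta=\kappa\equiv1$ and arbitrary $p$, $p^u$, $g$.

For $x_0=0$ and $u\equiv s\ge 0$ we have $V(t)\equiv Q(\mathbf 1\zeta(s))$. Thus any gain for which (3.4) holds is at least $Q(\mathbf 1\zeta(s))$. For unbounded $\zeta$, the last statement of Theorem 3.1 therefore gives the smallest gain in (3.4) that is valid for all systems with the given $\Gamma$ and $\zeta$. ◁

## 5. Conclusions

The vector small-gain theorem has been derived from one truncation and the implication $x\le\Gamma(x)\Rightarrow x=0$. The truncation removes the input from the estimates, so attractivity follows by taking limits. Results obtained by verifying (H1-3), such as the vector Lyapunov criteria of [6] for ordinary, retarded and sampled-data systems, can use the smaller gain of Theorem 3.1.

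## Appendix-Proofs

**Proof of Theorem 3.1:** There are four steps. Step 1 bounds the trajectories, Step 2 shows that the excess of $V$ over the gain tends to zero, Step 3 gives (3.4), and Step 4 treats the output.

We use two properties of $\eta\in N_1$. The first is $\eta\ge\zeta$. The second is that for every $R\ge0$ there is a finite $P(R)$ such that

$$\eta(s)<\sigma(R,0)\quad\Longrightarrow\quad p^u(s)\le P(R). \tag{A.1}$$

For $\eta=\max\{\zeta,\sigma(p^u,0)\}$, take $P(R)=R$. For $\eta=\zeta$ unbounded, the left side of (A.1) confines $s$ to a bounded set. Both choices of $\eta$ are therefore covered at once. Write $M(R):=Q(\mathbf 1\sigma(R,0))$.

<u>Step 1: Boundedness.</u> Let $t\in[t_0,t_{\max})$. The vector $[V]_{[t_0,t]}$ is finite by (H1). Taking the supremum of (3.1) over $[t_0,t]$ and applying Lemma 2.1(b), we obtain

$$[V]_{[t_0,t]}\le Q\Big(\mathbf 1\max\big\{\sigma(L(t_0),0),\,\zeta(\|u\|_{[t_0,t]})\big\}\Big). \tag{A.2}$$

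Suppose that $t$, $\|x_0\|_{\mathcal X}$ and $\|u\|_{[t_0,t]}$ are at most $C$. Then (3.3) bounds $L(t_0)$, (A.2) bounds $[V]_{[t_0,t]}$, (3.2) bounds $L(t)$, and (3.3) bounds $\|x(t)\|_{\mathcal X}$, each by a constant depending only on $C$. If $t_{\max}$ were finite, one $C$ would serve for all $t<t_{\max}$, contrary to the BIC property. Hence $t_{\max}=+\infty$, and the same bound shows that $\Sigma$ is RFC.

<u>Step 2: The excess tends to zero.</u> Along each trajectory define

$$W(t):=V(t)\ominus G\big(\|u\|_{[t_0,t]}\big).$$

If $\eta(\|u\|_{[t_0,t]})\ge\sigma(L(t_0),0)$, then $W(t)=0$ by (A.2). Using (A.2) again in the opposite case, we get

$$W(t)\ne0\quad\Longrightarrow\quad\eta\big(\|u\|_{[t_0,t]}\big)<\sigma(L(t_0),0)\ \text{ and }\ [V]_{[t_0,t]}\le M(L(t_0)). \tag{A.3}$$

In particular, $W(t)\le M(L(t_0))$ always.

Fix $R>0$, and let $\mathcal S_R$ be the set of trajectories with $\max\{c(t_0),\|x_0\|_{\mathcal X},L(t_0)\}\le R$. No restriction is placed on the input. Let $E(\tau)$ be the supremum of $W(t)$ over all trajectories in $\mathcal S_R$ and all $t\ge t_0+\tau$. The function $E$ is non-increasing and bounded by $M(R)$, so it has a limit $E_\infty$ as $\tau\to+\infty$. We show that $E_\infty=0$.

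Let $T\ge0$ and $\tau\ge T+r$. Consider a trajectory in $\mathcal S_R$ and a time $t\ge t_0+\tau$ with $W(t)\ne0$. Choose a sampling time $t_1\in[t_0+T,t_0+T+r]$, so that $t_1\le t$. By (3.2), (A.3) and (A.1),

$$L(t_1)\le\Lambda:=\max\Big\{\max_{[0,T+r]}\nu,\ R,\ a(R),\ p(M(R)),\ P(R)\Big\},$$

and $\Lambda$ depends only on $R$ and $T$.

Put $z=G(\|u\|_{[t_0,t]})$. For $\theta\in[t_1,t]$ we have $V(\theta)\le W(\theta)\vee z$, and hence $[V]_{[t_1,t]}\le E(T)\vee z$. Also $\mathbf 1\zeta(\|u\|_{[t_1,t]})\le z$, and $\Gamma(z)\le z$ by Lemma 2.1(c). By the weak semigroup property we may apply (3.1) with initial time $t_1$. Since $\Gamma$ is MAX-preserving, this gives

$$V(t)\le\mathbf 1\sigma(\Lambda,\tau-T-r)\vee\Gamma(E(T))\vee z.$$

Now remove $z$ by (2.2) and take the supremum, to which times with $W(t)=0$ contribute nothing. The result is

$$E(\tau)\le\mathbf 1\sigma(\Lambda,\tau-T-r)\vee\Gamma(E(T)). \tag{A.4}$$

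Let $\tau\to+\infty$, and then $T\to+\infty$. By continuity of $\Gamma$ we get $E_\infty\le\Gamma(E_\infty)$. Hence $E_\infty=0$ by Lemma 2.1(a).

<u>Step 3: The $KL$ estimate.</u> Define two functions of class $K_\infty$ by

$$\alpha(s):=s+|M(b(s))|,\qquad\rho:=\sqrt\alpha+\alpha^2\ \ge\ \alpha.$$

For a trajectory, put $y=(1+\beta(t_0))\|x_0\|_{\mathcal X}$ and $s=(1+c(t_0))y=\tilde\beta(t_0)\|x_0\|_{\mathcal X}$. By (A.3) and (3.3),

$$|W(t)|\le\alpha(y)\le\alpha(s)\le\rho(s). \tag{A.5}$$

Let $h(\tau)$ be the supremum of $|W(t)|/\rho(s)$ over all trajectories with $x_0\ne0$ and all $t\ge t_0+\tau$. Then $h$ is non-increasing and $h\le1$. We claim that $h(\tau)\to0$.

Let $\varepsilon>0$ and suppose that $|W(t)|>\varepsilon\rho(s)$. By (A.5),

$$\alpha(y)>\varepsilon\sqrt{\alpha(y)}\qquad\text{and}\qquad\alpha(s)>\varepsilon\,\alpha(s)^2.$$

With $\delta:=\alpha^{-1}(\varepsilon^2)$, these inequalities give $\delta<y\le s\le\alpha(s)<1/\varepsilon$. It follows that

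$$\|x_0\|_{\mathcal X}\le1/\varepsilon,\qquad L(t_0)\le b(1/\varepsilon),\qquad c(t_0)\le s/y\le1/(\varepsilon\delta).$$

Thus the trajectory belongs to $\mathcal S_R$ for an $R$ depending only on $\varepsilon$. At the same time, $|W(t)|>\varepsilon\sqrt{\alpha(y)}>\varepsilon^2$. By Step 2, this is impossible once $t-t_0$ exceeds a number depending only on $\varepsilon$. The claim follows.

The function

$$\tilde h(\tau):=e^{-\tau}+\int_{\tau-1}^{\tau}h(\max\{\theta,0\})\,d\theta$$

is continuous, positive and non-increasing. It tends to $0$ and satisfies $\tilde h\ge h$. Therefore $\tilde\sigma(s,\tau):=\rho(s)\tilde h(\tau)$ is of class $KL$, and

$$W(t)\le\mathbf 1\tilde\sigma\big(\tilde\beta(t_0)\|x_0\|_{\mathcal X},t-t_0\big).$$

This also holds for $x_0=0$, because then $W=0$ by (A.5). By (2.2), it is exactly (3.4).

<u>Step 4: The output.</u> Assume (H4). By (3.4) and the monotonicity of $q$,

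$$\|H(t,x(t),u(t))\|_{\mathcal Y}\le q\Big(\mathbf 1\tilde\sigma\big(\tilde\beta(t_0)\|x_0\|_{\mathcal X},t-t_0\big)\Big)+\gamma\big(\|u\|_{[t_0,t]}\big).$$

Here $\gamma\in N_1$, and $\hat\sigma:=\tilde\sigma+q(\mathbf 1\tilde\sigma)$ is of class $KL$. Together with Step 1, this is the IOS property. If $\beta$ and $c$ are bounded, then $\tilde\beta\le B$ for some constant $B$, and the function $\hat\sigma(Bs,\tau)$ gives the UIOS property. ◁
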